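# RESOLVED ROTARY SPECTRA CAN STILL OVERSHOOT: A SHARP RATE AND A TRADE-OFF WITH ALIASING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent account traces failures of rotary length extrapolation to beats between close frequencies and to aliases of commensurate ones. We ask how much is gained by removing both. The *overshoot* of a spectrum is the largest share of the first $T$ offsets on which one fixed-content logit exceeds all of its values on the $L$ training offsets. For $M$ frequencies drawn uniformly with periods between 2 and 12, and $(\log L)^{\omega(1)}\le M\le L^{o(1)}$, we show that with high probability the overshoot is $u^{-(1+o(1))u}$, where $u=\log L/\log M$, at every horizon $T\ge2L$. A window of length about $M^3$ resolves every pairwise beat of such a spectrum, yet no window polynomial in $M$ makes its overshoot vanish. At long horizons, design can at most double the exponent unless it admits aliases. When $(\log L)^{\omega(1)}\le\log T\le L^{o(1)}$, every spectrum with no alias in $[L,T)$ has overshoot at least $v^{-(2+o(1))v}$, where $v=\log L/\log\log T$, and a random spectrum achieves $v^{-(1-o(1))v}$. With aliases allowed, $O(M/L)$ is attainable. The results are worst-case statements about kernels and do not describe training.

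## 1 INTRODUCTION

With rotary position encoding (RoPE; Su et al., 2024), the logit of a fixed query and key is a trigonometric polynomial of their offset. Anonymous (2026), henceforth BA, shows that a model can fail beyond its window even when all its periods are short. Two close frequencies form a slow clock, and the logit can rise above its trained range on the part of the cycle that training never reached. Commensurate frequencies instead copy trained peaks to distant offsets. BA also proves that once every pairwise beat fits inside the window, the window determines the logit stably. This suggests a design question: *if a spectrum resolves its beats and avoids aliases, do its far logits stay within the range seen in training?*

They need not, and for random spectra we determine how often they can leave it. The cause is a beat among many planes. There are about $M^u$ sums of $u$ frequencies, and a window distinguishes only about $L$ values. Once $M^u$ exceeds $L$, some sum turns too slowly to be resolved. A kernel on those $u$ planes can then exceed its entire window on a share $u^{-(1+o(1))u}$ of the offsets. Most of our work goes into the converse: no kernel, however it spreads its weight over the $M$ planes, does substantially more damage.

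**Scope.** We use BA's fixed-kernel model and take the worst case over coefficients. Overshoot compares values of one kernel and is unchanged by rescaling, so it does not conflict with BA's stability theorem. The sharp rates are asymptotic, and we report no experiments.

**Contributions.**

- **A sharp rate for random spectra.** For $M$ between a large power of $\log L$ and a small power of $L$, the overshoot is $u^{-(1+o(1))u}$ with high probability, from horizon $2L$ onward (Theorem 1).
- **A limit on every design.** At long horizons a spectrum with any number of planes either aliases or overshoots (Theorem 2). In the range stated in the abstract, this fixes the best exponent among alias-free spectra within a factor $2+o(1)$ (Corollary 1).
- **Two extremes.** Five planes with resolved beats can overshoot on five of every eleven offsets of the next window. An arithmetic progression has overshoot $O(M/L)$, but aliases within $O(M)$ offsets of leaving the window (Proposition 2).

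## 2 RELATED WORK

**Unseen rotary phases.** Chen et al. (2023) exhibit large logits outside the window, Liu et al. (2024) attribute failure to long periods, and BA adds pairwise gaps. Racioppo (2026) notes that fast planes jointly reach unseen phases. The closest formal work is Lee (2026), who bounds how much two rotary transformers can differ beyond a tested length in terms of integer combinations of the frequencies. Those rates concern the size of a discrepancy as $L\to\infty$, with constants depending on the spectrum. We count offsets, allow unbounded coefficients, and track the dependence on $M$. Our Proposition 1 is a many-plane relative of Lee's construction from an unvisited arc. Sharp results on Fourier conditioning and extrapolation (Shah & Urschel, 2026; Zhang, 2026) also measure size rather than frequency.

**The distribution of a logit.** Du et al. (2026) approximate rotary scores by Gaussians. Wu et al. (2026) prove finite-window estimates of their mean and variance for arbitrary coefficients. Higher moments are the subject of the $\Lambda(p)$ theory of Rudin (1960), Bourgain (1989) and Talagrand (1995), and our Lemma 2 is in that tradition. Theorem 1 needs a *lower* bound on the tail of every kernel as well as an upper bound, with matching exponents. We know of no earlier result that supplies this. The function $u^{-u}$ also measures the accuracy of Kubilius's independent model for prime divisors (Tenenbaum, 1999).

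**Nets for halfspaces.** Small overshoot means that the window is an $\varepsilon$-net for halfspaces in the rotary features. Random samples are small nets (Haussler & Welzl, 1987; Blumer et al., 1989), and explicit nets of polynomial size exist on the cube (Rabani & Shpilka, 2010). Our points must be consecutive multiples of one vector. For lattice point sets, it is known that a short dual vector leaves an empty slab (Pillichshammer & Sonnleitner, 2020).

**Borrowed tools.** We use Lindeberg's replacement method, Cramér's tilting, maximal dissociated sets (Tao & Vu, 2006), and positivity of a dual Fourier sum as in Banaszczyk (1993).

## 3 KERNELS, HIGHER BEATS AND OVERSHOOT

**Kernels.** Write $e(x)=e^{2\pi ix}$ and let $\|x\|$ be the distance to the nearest integer. Logarithms are natural. A *spectrum* is a list $\Omega=(f_1,\dots,f_M)$ in $\mathbb R/\mathbb Z$, one frequency per plane. Its *kernels* are
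$$p(\Delta)=\sum_{j=1}^M\operatorname{Re}\big(c_j\,e(f_j\Delta)\big),\qquad c_j\in\mathbb C .$$
Content planes add a constant, which affects none of our comparisons. The window is $W_L=\{0,\dots,L-1\}$, and $L\ge12$ throughout.

**Beats and aliases.** A *beat of order $k$* is a signed sum $\pm f_{j_1}\pm\dots\pm f_{j_k}$, with repeated planes allowed. Its *gap* $\varepsilon$ is its distance to the nearest integer, and its period is $1/\varepsilon$. BA's beats are those of order at most two with nonzero gap. A spectrum is *resolved* if all of these have period below $L-1$. An *alias* is an offset $\Delta\ge1$ with $\|f_j\Delta\|\le1/10$ for every $j$. All planes must return together, so having no alias is a weak assumption.

**Overshoot.** For a horizon $T\ge L$, define
$$\mathrm{Ov}_\Omega(L,T)=\max_p\ \frac1T\,\#\Big\{0\le\Delta<T:\ p(\Delta)>\max_{W_L}p\Big\}.$$
This is the share of offsets that may have to be masked to keep a kernel below its trained maximum.

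**Random spectra.** A *random spectrum* has independent frequencies uniform on $[1/12,1/2]$. Its periods are at most 12. By a union bound, with probability $1-O(1/M)$ all of its pairwise beats have period at most $M^3$.

## 4 THEORY: HOW OFTEN THE WINDOW IS EXCEEDED

The lower bounds rest on one geometric fact. Proofs are in the appendix.

**Proposition 1** (One unresolved beat leaves a cap unvisited). *Suppose a beat of order $k$ has gap $\varepsilon$ with $\varepsilon L\le1/3$ and $\varepsilon T\ge1/2$. Then some kernel with $\sum_j|c_j|\le k$ exceeds its window maximum by at least $1/(24k)$ on a share at least $\frac19(19k)^{-k}$ of $[0,T)$.*

The margin is large enough to move attention. If all keys have the same content, multiplying this kernel by $24k\log(L/\xi)$ leaves at most $\xi$ of the softmax mass on the window, for any $\xi\in(0,1)$.

**Theorem 1** (Random spectra: the overshoot is $u^{-u}$). *For every $\gamma\in(0,1)$ there is $A$ with the following property. Let $(\log L)^A\le M\le L^{1/A}$ and $u=\log L/\log M$. With probability at least $1-\gamma$, a random spectrum satisfies*
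$$u^{-(1+\gamma)u}\ \le\ \mathrm{Ov}_\Omega(L,T)\ \le\ u^{-(1-\gamma)u}\qquad\text{for all }T\ge2L .$$
*The upper bound holds for any independent frequencies with densities at most $M^2$. It also holds if any $\sqrt L$ offsets are removed from the window before its maximum is taken.*

The two extensions cover stratified spectra with uniform jitter, and heads whose window maximum is a narrow trained peak.

For a small fixed $\delta$ and large $M$, the theorem says that the overshoot crosses $\delta$ at
$$L=M^{(1+o(1))\log(1/\delta)/\log\log(1/\delta)},$$
where $o(1)$ refers to $\delta\to0$. In contrast, the sets $\{p>x\}$ have VC dimension at most $2M+1$. Hence, for any spectrum, $O(M\delta^{-1}\log(1/\delta))$ offsets sampled uniformly from $[0,T)$ achieve overshoot at most $\delta$ with probability at least $1/2$ (Blumer et al., 1989). The superpolynomial cost comes from training on consecutive offsets.

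**Idea of the upper bound.** High moments are ruled by rare offsets at which all planes align, so we compare distributions directly. Sort the planes by amplitude.

1. The leading $(2-o(1))u$ planes carry at most one independent slow beat of moderate height, which we handle by Fourier expansion.
2. We try to replace each later plane by an independent phase. This can fail, but for every ordering and every admissible coefficient vector it fails for at most $30j/u$ of the first $j$ planes.
3. The exceptional planes are therefore too light to matter. A tilting argument finds one level that the kernel reaches with probability $u^{-(1+o(1))u}$, both in the window and at every longer horizon.

**Theorem 2** (Every spectrum aliases or overshoots). *Let $K\ge k\ge1$ be integers with $\binom Kk\ge3L$, and let $T>20L(20K)^K$. Every spectrum, with any number of planes, has an alias in $[L,T)$ or satisfies*
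$$\mathrm{Ov}_\Omega(L,T)\ge\tfrac19(38k)^{-2k}.$$
*If some $K$ of its frequencies have distinct subset sums modulo 1, this bound holds for all sufficiently large $T$.*

Take $K=M$ in the last sentence. For frequencies that are rationally independent together with 1, a window $L\le M^C$ leaves a long-horizon overshoot of at least some $c(C)>0$ once $M$ is large. In the range of Theorem 1 the bound is $u^{-(2+o(1))u}$. The first part of Theorem 2 removes both the independence assumption and the dependence on $M$.

**Corollary 1** (The price of avoiding aliases). *For every $\gamma\in(0,1)$ there is $A$ such that, if $(\log L)^A\le\log T\le L^{1/A}$ and $v=\log L/\log\log T$, then:*

*(i) every spectrum with no alias in $[L,T)$ has $\mathrm{Ov}_\Omega(L,T)\ge v^{-(2+\gamma)v}$;*

*(ii) some resolved spectrum with $\lceil3\log T\rceil$ planes, periods at most 12 and no alias below $T$ has $\mathrm{Ov}_\Omega(L,T)\le v^{-(1-\gamma)v}$.*

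Pairwise gaps alone say very little about overshoot, as two resolved examples show.

**Proposition 2** (Two extremes). *(i) For each $L$ there is a five-plane spectrum, with all periods and pairwise beat periods below 12, and a kernel that exceeds its window maximum at every $\Delta\in[L,2L)$ congruent to $1,\dots,5$ modulo 11. The frequencies may be taken rationally independent together with 1.*

*(ii) Let $f_j=j\alpha$ with $\alpha=(\sqrt5-1)/2$. For an absolute constant $C$, the pairwise beat periods are at most $CM$, and $\mathrm{Ov}_\Omega(L,T)\le CM/L$ for all $T\ge L$. Every $CM$ consecutive positive offsets contain an alias.*

**Consequence for the spectra in BA.** Higher beats occur in spectra that pass BA's gap test. The residue spectrum with moduli $(5,7,11,13,17)$ is resolved at $L=512$, but
$$\tfrac1{11}-\tfrac5{13}+\tfrac5{17}=\tfrac1{2431},$$
so Proposition 1 applies with $k=3$ for $T\ge1216$.

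For RoPE with neighbour ratio $r$, we have $f_j-2f_{j+1}+f_{j+2}=(1-r)^2f_j$. Take base $10^4$, 64 planes and $L=4096$. This gap lies in $[1/(4L),1/(3L)]$ for three neighbouring planes with periods below 400. BA's beat rule retains periods up to $(1-r)L\approx549$, so Proposition 1 applies to the clipped spectrum at $T=2L$.

## 5 DISCUSSION AND CONCLUSION

**What changes.** Pairwise beats are the first level of a hierarchy. For random spectra, the level that decides overshoot is $\log L/\log M$, so adding rotating planes at fixed $L$ makes the worst case worse. Commensurability, the source of aliases, is also what gives Proposition 2(ii) its small overshoot.

**Limitations.** We do not show that training finds the overshooting kernels. The constants are not tuned for practical head sizes, and the margin in Proposition 2(i) is tiny relative to the coefficients. Corollary 1 concerns horizons far beyond any fixed power of $L$. Its factor 2 remains open. It resembles the gap between the Gilbert–Varshamov and Hamming bounds for nonbinary codes of fixed distance (Yekhanin & Dumer, 2004).

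**Conclusion.** Resolving pairwise beats stabilises a kernel but does not confine it to its trained range. In the regimes above, random frequencies leave that range on a share $u^{-(1+o(1))u}$ of offsets in the worst case, and at long horizons an alias-free design can improve only the constant in the exponent.

## A NOTATION AND CONVENTIONS

To prove Theorem 1 it suffices to consider sequences along which $A\to\infty$. Along such a sequence,
$$u\to\infty,\qquad \log u=o(\log M),\qquad M^{O(1)}u^{O(u)}=L^{o(1)}.$$
We fix a small $\eta>0$ and assume the parameters are large. Constants $C$ and implied constants may depend on $\eta$. They never depend on the kernel or the horizon.

The *scales* are $N=2^iN_0$ for $i\ge0$, where $N_0=\lfloor L/2\rfloor$. At scale $N$ the offset $\Delta$ has the Fejér law $\mu_N(\Delta)=N^{-1}(1-|\Delta|/N)_+$ on $\mathbb Z$. It satisfies
$$\sum_\Delta\mu_N(\Delta)^2\le\frac1N,\qquad 0\le\hat\mu_N(x)=\Big(\frac{\sin\pi Nx}{N\sin\pi x}\Big)^2\le\min\{1,(2N\|x\|)^{-2}\}.$$
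Let $\theta_1,\dots,\theta_M$ be uniform phases, independent of each other and of $\Delta$. Put $b_j=|c_j|$ and, for a set $S$ of planes,
$$p_S=\sum_{j\in S}\operatorname{Re}(c_je(f_j\Delta)),\qquad X_S=\sum_{j\in S}\operatorname{Re}(c_je(\theta_j)).$$
The symbols $\mathbb P_N,\mathbb E_N$ refer to $\Delta$ and $\theta$ with the spectrum fixed. Hoeffding's inequality gives $\mathbb P(\pm X_S\ge\sigma y)\le e^{-y^2/2}$ when $\sum_Sb_j^2\le\sigma^2$ and $\sigma,y>0$.

Let $I_m$ be the modified Bessel functions, and set
$$\psi(b)=\log I_0(b),\qquad \kappa(b)=b\psi'(b)-\psi(b),\qquad \rho_m(b)=I_m(b)/I_0(b).$$
Then $e^{b\cos2\pi\theta}/I_0(b)=\sum_m\rho_m(b)e(m\theta)$, with $0\le\rho_m\le\rho_0=1$. Evaluating this identity and its second derivative at $\theta=0$ gives $\sum\rho_m=e^b/I_0(b)$ and $\sum m^2\rho_m=b\sum\rho_m$. Laplace's method and Cauchy–Schwarz now yield
$$\sum_m\rho_m(b)=\frac{e^b}{I_0(b)}\asymp\sqrt{1+b},\qquad\sum_m(1+|m|)\rho_m(b)\le C(1+b).\tag{1}$$
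The function $\kappa$ increases from 0 to $\infty$. Near zero, $\kappa(b)\sim b^2/4$. At infinity, $1-\psi'(b)=O(1/b)$ and $\psi''(b)=O(b^{-2})$. Hence
$$b^2\psi''(b)\le C\min\{b^2,1\}\le C'\kappa(b),\qquad 1+b\le Ce^{2\kappa(b)}.\tag{2}$$

## B PROOFS

### B.1 Lower bounds and examples

**Proof of Proposition 1.** Choose the overall sign so that $\sum_{i\le k}\sigma_if_{j_i}\equiv\varepsilon\pmod1$. Call $\Delta\in[0,T)$ *far* if $\varepsilon\Delta\bmod1\in[5/12,11/12)$.

At least $T/9$ offsets are far. Indeed, $\varepsilon\le1/36$ and so $T\ge18$. If $\varepsilon T<11/12$, their number is at least $T-5/(12\varepsilon)-1\ge T/6-1\ge T/9$. Otherwise $[0,T)$ contains $\lfloor\varepsilon T+1/12\rfloor\ge\varepsilon T/2$ complete far intervals, each with at least $1/(4\varepsilon)$ integers.

Let $V(\Delta)=(e(\sigma_if_{j_i}\Delta))_{i\le k}\in\mathbb C^k$. The product of its coordinates is $e(\varepsilon\Delta)$. For far $\Delta$ and $\Delta'\in W_L$ we have $\|\varepsilon(\Delta-\Delta')\|\ge1/12$. Therefore
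$$\tfrac12<|e(\varepsilon\Delta)-e(\varepsilon\Delta')|\le\sum_i|V_i(\Delta)-V_i(\Delta')|\le\sqrt k\,|V(\Delta)-V(\Delta')|.$$

Choose $z\in\mathbb C^k$ with independent uniform unit coordinates. Each coordinate lies within $1/(6k)$ of $V_i(\Delta)$ with probability at least $1/(19k)$. So some $z$ is within $\lambda=1/(6\sqrt k)$ of $V(\Delta)$ for a share at least $(19k)^{-k}$ of the far offsets. This $z$ is farther than $2\lambda$ from every $V(\Delta')$ with $\Delta'\in W_L$. The kernel
$$p(\Delta)=\operatorname{Re}\sum_i\bar z_iV_i(\Delta)=k-\tfrac12|V(\Delta)-z|^2$$
thus exceeds its window maximum on those offsets by at least $3\lambda^2/2=1/(24k)$. □

**Proof of Theorem 1, lower bound.** Let $k=\lceil(1+\eta)u\rceil$. Let $Z$ count the $k$-sets of planes whose frequencies sum, modulo 1, into $[1/(4L),1/(3L)]$.

The $m$-th Fourier coefficient of the law of one frequency has modulus at most $12/(5\pi|m|)$, and $12/(5\pi)<1$. A sum of $k$ frequencies therefore has density $1+o(1)$ uniformly on the circle. Since $\binom Mk\ge(M/k)^k\ge L^{1+\eta-o(1)}$,
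$$\mathbb EZ=(1+o(1))\binom Mk\Big/(12L)\to\infty .$$
Disjoint sets have independent sums. Two distinct $k$-sets each have a plane that the other lacks, so their sums have joint density at most $(12/5)^2$. At most a share $k^2/M$ of the $k$-sets meet a given one. Hence
$$\operatorname{Var}Z\le\mathbb EZ+O(k^2/M)(\mathbb EZ)^2,$$
and $Z>0$ with probability $1-o(1)$. Proposition 1 then gives overshoot at least $u^{-(1+\eta+o(1))u}$ for all $T\ge2L$. □

**Proof of Theorem 2.** Take a maximal set $D$ of planes such that every nonempty signed sum of distinct planes of $D$ has gap greater than $1/T$.

Suppose $|D|\ge K$. Among at least $3L$ sums of $k$-subsets of $D$, two are within $1/(3L)$ on the circle. Their difference is a beat of order at most $2k$ with $1/T<\varepsilon\le1/(3L)$. Proposition 1 gives the bound. If $K$ frequencies have distinct subset sums, the same argument applies to them for all large $T$.

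Suppose $|D|<K$. By maximality, every $f_j$ is within $1/T$ of a possibly empty signed sum of distinct planes of $D$. Dirichlet's theorem gives $1\le n\le(20K)^K$ with $\|nLf_i\|\le1/(20K)$ for all $i\in D$. The offset $\Delta=nL$ lies in $[L,T/20)$, and
$$\|f_j\Delta\|\le|D|/(20K)+\Delta/T<1/10\qquad\text{for all }j .$$
It is an alias. □

**Proof of Corollary 1.** Again let $A\to\infty$, so that $v\to\infty$ and $v\le\log L=(\log T)^{o(1)}$.

For (i), take $K=\lfloor\log T/(2\log\log T)\rfloor$ and $k=\lceil(1+\gamma/4)v\rceil$. Then $(20K)^K\le\sqrt T$ and $20L<\sqrt T$. Also $\binom Kk\ge(K/k)^k=(\log T)^{(1-o(1))k}\ge3L$. Theorem 2 gives an overshoot of at least $v^{-(2+\gamma/2+o(1))v}$.

For (ii), take a random spectrum with $M=\lceil3\log T\rceil$, so that $u=(1-o(1))v$. For $\Delta\ne0$, a plane has $\|f_j\Delta\|\le1/10$ with probability at most $12/25$. An alias below $T$ therefore has probability at most $T2^{-M}=o(1)$. The spectrum is resolved with probability $1-o(1)$, and Theorem 1 applies. □

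**Proof of Proposition 2.** (i) Let $w$ be the odd 11-periodic sequence equal to 1 on $1,\dots,5$. Expand it as $w(\Delta)=\sum_{j=1}^5w_j\sin(2\pi j\Delta/11)$, and put $f_j=j/11+\zeta w_j/(2\pi)$. On $[0,2L)$,
$$p(\Delta):=-\sum_j\cos(2\pi f_j\Delta)=g(\Delta)+\zeta\Delta w(\Delta)+O(\zeta^2L^2),$$
where $g=-5$ on multiples of 11 and $g=1/2$ elsewhere. On the window, $p\le\frac12+\zeta(L-1)+O(\zeta^2L^2)$. On the stated offsets, $p\ge\frac12+\zeta L-O(\zeta^2L^2)$. Take $\zeta>0$ small. All required inequalities are then strict, so they survive a generic small perturbation of the frequencies.

(ii) The golden ratio satisfies $\|n\alpha\|\ge c/n$ for $n\ge1$. This bounds the beat periods and shows that the points $\Delta\alpha$, $0\le\Delta<T$, are $c/T$-separated. Approximation by Fibonacci convergents shows that any $n$ consecutive multiples of $\alpha$ leave gaps $O(1/n)$ on the circle. In particular, $CM$ consecutive offsets include one with $\|\Delta\alpha\|\le1/(10M)$, which is an alias.

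A kernel has the form $P(\Delta\alpha)$ for a real trigonometric polynomial $P$ of degree at most $M$. The set where $P$ exceeds the window maximum consists of at most $M$ arcs. They contain no window point, so each has length $O(1/L)$ and contains $O(T/L)$ of the first $T$ multiples. □

### B.2 Replacing planes by independent phases

From now on the frequencies are independent with densities at most $M^2$. Put $n_*=\lfloor(2-4\eta)u\rfloor$.

**Lemma 1** (Few planes resist replacement). *With probability $1-o(1)$, the following holds for $n\in\{0,n_*\}$, every scale $N$, every list of at least $n$ distinct planes (relabelled $1,2,\dots$), and all coefficients with*
$$\prod_{j\le n}(1+b_j)\le u^{2u},\qquad b_j\le u\quad(j>n).$$
*Let $H=\{1,\dots,n\}$. The other listed planes split into sets $G$ and $R$ such that $|R\cap\{1,\dots,j\}|\le30j/u$ for all $j$, and*
$$\mathbb P_N(p_H+p_G\ge x)\le\mathbb P_N(p_H+X_G\ge x-3)+MN^{-1/4}\tag{3}$$
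*for all $x$. The same inequality holds with $p_G$ and $X_G$ exchanged.*

*Proof.* Round the real and imaginary parts of each coefficient toward zero, onto the grid $(2M)^{-1}\mathbb Z[i]$. This preserves the hypotheses and moves each side's random sum by at most 1. It remains to prove (3) for grid coefficients with a shift of 1.

Fix a smooth nondecreasing $F$ equal to 0 on $(-\infty,-1]$ and to 1 on $[0,\infty)$. Define
$$d(U,U')=\sup_x|\mathbb EF(U-x)-\mathbb EF(U'-x)|.$$
This obeys the triangle inequality and does not increase when the same independent variable is added to both arguments. Also $\mathbb P(U\ge x)\le\mathbb P(U'\ge x-1)+d(U,U')$.

*The procedure.* Visit $j=n+1,n+2,\dots$ in order. Let $S$ be $p_H$ plus the terms accepted so far. Accept $j$ into $G$ if
$$d(S+p_{\{j\}},\,S+X_{\{j\}})\le N^{-1/4},$$
and otherwise reject it into $R$. Induction gives $d(p_H+p_G,p_H+X_G)\le MN^{-1/4}$, which proves (3) and its reverse. We must bound the rejections.

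*One step.* Fix the first $j$ planes and their coefficients. Condition on $f_1,\dots,f_{j-1}$, so that $S$ is a fixed function of $\Delta$. Let
$$Q(x)=\mathbb E_NF(S+p_{\{j\}}-x)-\mathbb E_NF(S+X_{\{j\}}-x).$$
This vanishes outside an interval of length $2(1+u^{2u}+Mu)=L^{o(1)}$.

The function $g_{\Delta,x}(\theta)=F'(S(\Delta)+\operatorname{Re}(c_je(\theta))-x)$ has second derivative $O(u^2)$. Hence $|\hat g_{\Delta,x}(m)|\le Cu^2/m^2$ for $m\neq0$, and
$$Q'(x)=-\sum_{m\ne0}\sum_\Delta\mu_N(\Delta)\,\hat g_{\Delta,x}(m)\,e(m\Delta f_j).$$
By Parseval's identity, the inner sum has $L^2(df_j)$ norm at most $Cu^2m^{-2}N^{-1/2}$. Using the density bound and $\sup|Q|\le\int|Q'|$, we obtain $\mathbb E_{f_j}\sup|Q|\le L^{o(1)}N^{-1/2}$. By Markov's inequality, the conditional probability of rejection is at most $N^{-1/5}$.

*All lists at once.* Decisions up to step $j$ involve only the first $j$ planes and coefficients. We count these *histories*. The number of admissible grid vectors $(c_1,\dots,c_n)$, for $n=n_*$, is at most
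$$u^{6u}\Big(\sum_{z\in(2M)^{-1}\mathbb Z[i]}(1+|z|)^{-3}\Big)^{n}\le u^{6u}(CM^2)^n\le M^{3n}.$$
Each later coefficient has at most $CM^2u^2\le M^3$ values. Including the choice of planes, there are at most $M^{4j}$ histories of length $j>n$, for either value of $n$.

Put $\ell=\lfloor30j/u\rfloor+1$. By successive conditioning, a fixed history has at least $\ell$ rejections with probability at most $M^\ell N^{-\ell/5}\le N^{-\ell/6}$. Meanwhile $M^{4j}=L^{4j/u}\le L^{2\ell/15}\le N^{\ell/7}$. The union over histories thus has probability at most $N^{-1/42}$. Summing over $j$, $n$ and the scales gives $O(ML^{-1/42})=o(1)$. □

Summation by parts turns the bound on $R$ into
$$\sum_{j\in R}a_j\le\frac{30}u\sum_ja_j\qquad\text{whenever }a_1\ge a_2\ge\dots\ge0.\tag{4}$$

**Lemma 2** (A uniform subgaussian tail). *On the event of Lemma 1, for all scales $N$, sets $S$, coefficients with $\sum_Sb_j^2\le\sigma^2$, and $y\ge1$,*
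$$\mathbb P_N\big(|p_S|>\sigma(2y+4)\big)\le3e^{-y^2/2}+2M^2N^{-1/4}.$$

*Proof.* Rescale to $\sigma=1$, sort $S$ by decreasing amplitude, and apply Lemma 1 with $n=0$. Its two inequalities and Hoeffding's bound give
$$\mathbb P_N(|p_G|>y+3)\le2e^{-y^2/2}+2MN^{-1/4}.$$
By (4), $\sum_Rb_j^2\le1/16$. The set $R$ also omits the first plane.

Repeat on $R$, rescaling each time. The process ends within $M$ rounds. In round $i=0,1,\dots$ the remaining coefficients have Euclidean norm at most $4^{-i}$, and we use $2^iy$ in place of $y$. The thresholds sum to at most $\sum_i4^{-i}(2^iy+3)=2y+4$. The Gaussian terms sum to at most $3e^{-y^2/2}$. □

### B.3 The leading planes

For $m\in\mathbb Z^M$, define its *height* $h(m)=\prod_j(1+|m_j|)$. Put $\tau=L^{\eta-1}$ and
$$\mathcal B=\{m\ne0:\ h(m)\le u^{4u},\ \|m\cdot f\|\le\tau\}.$$

**Lemma 3** (At most one slow beat). *With probability $1-o(1)$, every $m\in\mathcal B$ has more than $(1-2\eta)u$ nonzero entries, and no $n_*$ planes support two linearly independent members of $\mathcal B$.*

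*Proof.* Since $\sum_{a\in\mathbb Z}(1+|a|)^{-2}<3$, a given set of at most $2u$ planes supports at most $u^{8u}3^{2u}=L^{o(1)}$ vectors of height at most $u^{4u}$.

For $m\ne0$, the variable $m\cdot f\bmod1$ has density at most $M^2$. For two independent vectors the joint density is at most $M^4$. To see this, condition on all but two frequencies with a nonsingular minor, and note that a nonsingular integer matrix preserves Haar measure on the two-torus.

The two failure probabilities are therefore at most $M^{(1-2\eta)u}L^{o(1)}\tau=L^{-\eta+o(1)}$ and $M^{n_*}L^{o(1)}\tau^2\le L^{-2\eta+o(1)}$. □

Assume from now on the events of Lemmas 1 and 3. Take any kernel whose coefficients are not all zero. Sort them so that $b_1\ge b_2\ge\cdots$, and multiply the kernel by the positive constant for which
$$\sum_j\kappa(b_j)=t:=(1-3\eta)\,u\log u .$$
This does not change its overshoot set. Let $H=\{1,\dots,n_*\}$. Since $\kappa(b_j)\le t/j$, (2) gives
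$$\prod_{j\in H}(1+b_j)\le u^{2u},\qquad b_j\le Cu^2\ \ \big(j>(1-3\eta)u\big),\qquad b_j\le u^{1-\eta/2}\ \ (j\ge n_*).\tag{5}$$

**Lemma 4** (Exponential moments of the leading planes). *For all scales $N$, all phases of the coefficients, and all $s\in[1/2,2]$,*
$$\log\mathbb E_Ne^{sp_H}=\sum_{j\in H}\psi(sb_j)+O(u).$$

*Proof.* Write $c_j=b_je(\phi_j)$. For $s\le4$, expand
$$Z(s,\phi):=\frac{\mathbb E_Ne^{sp_H}}{\prod_HI_0(sb_j)}=\sum_{m\in\mathbb Z^H}\Big(\prod_{j\in H}\rho_{m_j}(sb_j)\Big)e(m\cdot\phi)\,\hat\mu_N(m\cdot f).$$
By (1) and (5), $\sum_mh(m)\prod_j\rho_{m_j}(sb_j)\le u^{3u}$. Terms with $h(m)>u^{4u}$ thus contribute at most $u^{-u}$. Terms with $\|m\cdot f\|>\tau$ contribute at most $u^{3u}(2N\tau)^{-2}=o(1)$. Only $m=0$ and members of $\mathcal B$ remain.

If $H$ supports no member of $\mathcal B$, then $Z=1+o(1)$ and we are done. Otherwise, by Lemma 3, the remaining vectors are integer multiples of one primitive vector $m^*$. Its support contains a set $J$ of more than $\eta u$ indices $j>(1-3\eta)u$.

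*Upper bound.* Fix $j\in J$. Distinct multiples of $m^*$ have distinct $j$-th entries. So (1) and (5) give
$$Z(s,\phi)\le\sum_a\rho_a(sb_j)+o(1)\le Cu .$$

*Lower bound.* Choose $\beta\in[0,1)$ with $m^*\cdot\phi+\beta\in\mathbb Z$. Set $\phi'_j=\phi_j+\beta/(|J|m^*_j)$ for $j\in J$, and leave the other phases unchanged. Then $m^*\cdot\phi'\in\mathbb Z$, so every remaining term of $Z(2s,\phi')$ is nonnegative. The term $m=0$ equals 1, and hence $Z(2s,\phi')\ge1/2$.

Let $D_\phi(\Delta)=\sum_Hb_j\big(1-\cos2\pi(f_j\Delta+\phi_j)\big)$. The inequality $1-\cos(x+y)\le2(1-\cos x)+2(1-\cos y)$ gives
$$D_\phi\le2D_{\phi'}+C\sum_{j\in J}b_j|J|^{-2}\le2D_{\phi'}+O(u).$$
Consequently
$$\mathbb E_Ne^{-sD_\phi}\ge e^{-O(u)}\prod_He^{-2sb_j}I_0(2sb_j)\ge e^{-O(u)}\prod_He^{-sb_j}I_0(sb_j),$$
where the last step uses (1) for each of the at most $2u$ factors. Multiplying by $\exp(s\sum_Hb_j)$ finishes the proof. □

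### B.4 Proof of Theorem 1, upper bound

Keep the normalisation above, fix a scale $N$, and put $Y=p_H+X_{H^c}$.

**Step 1: the kernel has the tails of $Y$.** By (5), Lemma 1 applies with $n=n_*$. From (2) and (4),
$$\sum_{j\in R}\min\{b_j^2,1\}\le Ct/u\le C\log u .$$
So $R$ has $O(\log u)$ planes with $b_j>1$. By (5), their amplitudes sum to at most $u$. The other planes of $R$ have $\sum b_j^2\le C\log u$.

Apply Lemma 2 and Hoeffding's inequality to these other planes with $y=u^{3/4}$. We find that $|p_R|\le2u$ and $|X_R|\le2u$, except with probability $O(e^{-u^{3/2}/2}+M^2N^{-1/4})=o(u^{-u})$. Together with (3) and its reverse, this gives, for every $x$,
$$\mathbb P_N(Y\ge x+5u)-u^{-u}\ \le\ \mathbb P_N(p\ge x)\ \le\ \mathbb P_N(Y\ge x-5u)+u^{-u}.\tag{6}$$

**Step 2: the tails of $Y$.** Let $\Psi(s)=\sum_{j=1}^M\psi(sb_j)$ and $x_0=\Psi'(1)$, so that $x_0-\Psi(1)=t$. On $[1/2,2]$, Lemma 4 and (2) give
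$$\log\mathbb E_Ne^{sY}=\Psi(s)+O(u),\qquad0\le\Psi''(s)\le Ct .$$
Markov's inequality yields, for every $z$,
$$\mathbb P_N(Y\ge x_0-z)\le e^{-t+z+O(u)}.\tag{7}$$

For a lower bound, let $\widetilde{\mathbb P}$ have density $e^Y/\mathbb E_Ne^Y$ with respect to $\mathbb P_N$. With $\lambda=(\log u)^{-1/2}$, Taylor's formula gives
$$\widetilde{\mathbb E}\,e^{\pm\lambda(Y-x_0)}\le e^{C\lambda^2t+O(u)}=e^{O(u)}.$$
Hence $\widetilde{\mathbb P}(|Y-x_0|\le z_0)\ge1/2$ for $z_0=C_1u\sqrt{\log u}$, where $C_1$ is a large constant. Undoing the tilt,
$$\mathbb P_N(Y\ge x_0-z_0)\ge\tfrac12e^{-x_0-z_0}\,\mathbb E_Ne^Y=e^{-t-z_0+O(u)}.\tag{8}$$

Put $x_*=x_0-z_0-5u$. Since $z_0=o(t)$ and $u^{-u}=e^{-t}u^{-3\eta u}$, (6)–(8) give
$$\mathbb P_N(p\ge x_*)=e^{-(1+o(1))t}.\tag{9}$$
The level $x_*$ depends only on the amplitudes. Equation (9) holds uniformly over all scales and all phases.

**Step 3: window against horizon.** The shifted kernel $p(\cdot+N_0)$ has the same amplitudes as $p$. The support of $\mu_{N_0}$, shifted by $N_0$, lies in $W_L$, and $\mu_{N_0}\le1/N_0$. By (9), at least
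$$N_0e^{-(1+o(1))t}=L^{1-o(1)}$$
window offsets have $p\ge x_*$. The window maximum is therefore at least $x_*$, even after any $\sqrt L$ offsets are removed.

Given $T\ge2L$, choose a scale with $2T\le N<4T$. Then $\mu_N\ge1/(8T)$ on $[0,T)$. The share of these offsets above the window maximum is at most
$$8\,\mathbb P_N(p\ge x_*)=u^{-(1-3\eta+o(1))u}.$$
This holds for every kernel and every $T$ on a single event of probability $1-o(1)$. Taking $\eta<\gamma/4$ here and in the lower bound completes the proof. □
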